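\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\renewcommand{\thesection}{\Roman{section}}

\title{\bf Fixed-time interval observer for an uncertain time-varying SIR-SI model of vector-borne disease, above a sharp transmission threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The state of an SIR-SI model of vector-borne disease is estimated from exact continuous measurement of the host incidence. The transmission rates are time-varying and uncertain, bounded above and away from zero, and hosts live longer than vectors. An interval observer with finite memory is constructed. If infection is initially present and the product of the rates stays above an explicit threshold, its errors obey explicit bounds after a fixed time, which depends neither on the initial errors nor on the size of the outbreak. When the rates are known, the state is then recovered exactly. The threshold cannot be lowered. In the limit of small host mortality, the bound on the susceptibles is worst-case optimal up to a factor arbitrarily close to one. In the same limit, if host recovery is faster than vector mortality, the convergence time is optimal up to the square root of a logarithm.
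\end{abstract}

\section{Introduction}

Dengue, chikungunya and Zika fever pass from one person to another through mosquito bites. The risk of an outbreak depends on how many people are susceptible and how many mosquitoes carry the virus, whereas health services mainly record new human cases. The SIR-SI model \cite{EV} links these quantities. It divides the hosts into susceptible, infective and recovered individuals, and the vectors into susceptible and infective ones. Its transmission rates follow the seasons and are only roughly known, which calls for {\em interval observers} \cite{GRH}, that is, guaranteed lower and upper estimates of the state.

The closest earlier work is by Aronna and Bliman \cite{AB}, following a study of the SIR model \cite{BB}. Their main result \cite[Theorem 2]{AB} bounds weighted sums of the estimation errors by a decaying term plus an integral of the uncertainties. The decay rate is at most $\mu_h+\gamma$, where $\mu_h$ and $\gamma$ are the host mortality and recovery rates. It falls to $\mu_h$, the inverse of a human lifetime, when the estimated infection becomes small. Convergence is only asymptotic, even with known rates, and the residual error is not compared with the best achievable one.

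Related results concern other settings. Iggidr and Souza \cite{IS} obtain arbitrarily fast exponential convergence of point estimates for a reduced vector-borne model. Interval estimates have been tightened by running several observers and reinitializing them \cite{MBG}, or by switching gains \cite{Ito}. Finite-time observers are known for linear systems \cite{EK} and, with disturbances, for observable systems whose nonlinear terms depend only on inputs and outputs \cite{MFD}. Treating the initial state as an unknown parameter \cite{OBPA} also gives finite-time convergence, under an excitation hypothesis \cite{OBNSD}. In the present model the nonlinear terms involve unmeasured states, and the output may be arbitrarily small.

Our contribution is an interval observer that converges in {\em fixed time}, however small the outbreak. We assume that infection is initially present, that the rates are bounded above and away from zero, and that their product stays above an explicit threshold. These hypotheses are not made in \cite{AB}, but they hold in the example of that paper, where the threshold corresponds to a basic reproduction ratio of about $10^{-3}$. With known rates, the observer is exact after a time $O\big(\sqrt{\mu_h^{-1}\log\mu_h^{-1}}\,\big)$ as $\mu_h\to0$. This improves to $O(\log\mu_h^{-1})$ if the susceptibles stay above a fixed level. With uncertain rates, we obtain explicit residual bounds and compare them with lower bounds valid for every estimator.

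The design borrows output injection from \cite{AB}, parametrization by initial values from \cite{OBPA}, consistency tests from set-membership estimation \cite{JW}, and reinitialization from \cite{MBG}. The new ingredient is a weighted balance of the vector infections, polynomial in the unknown initial values. Testing it at an early and at a late time determines these values, up to an error proportional to the uncertainty.

Section \ref{seP} states the problem and Section \ref{seM} the assumptions. The observer is defined in Section \ref{seO}. Section \ref{seC} contains the main result (Theorem \ref{thMain}), and Section \ref{seL} the lower bounds. Section \ref{seN} evaluates the hypotheses for dengue, and Section \ref{seF} concludes. The longer proofs are in the Appendix.

\section{Statement of the problem}
\label{seP}

Let $S_h$, $I_h$ be the proportions of susceptible and infective hosts, and $I_v$ that of infective vectors. As in \cite{AB},
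\begin{subequations}\label{model}
\begin{align}
\dot S_h&=\mu_h(1-S_h)-y,\label{eqS}\\
\dot I_h&=y-(\mu_h+\gamma)I_h,\label{eqI}\\
\dot I_v&=\beta_{hv}(t)(1-I_v)I_h-\mu_vI_v,\label{eqV}\\
y&=\beta_{vh}(t)S_hI_v.
\end{align}
\end{subequations}
The mortality rates $\mu_h,\mu_v$ and the recovery rate $\gamma$ are known positive constants. The transmission rates $\beta_{vh},\beta_{hv}$ are uncertain, and the {\em host incidence} $y$ is measured exactly. The state evolves in the set
\[
\Omega:=\{S_h,I_h,I_v\ge0,\ S_h+I_h\le1,\ I_v\le1\},
\]
which is forward invariant \cite[Lemma 1]{AB}.

{\em We seek guaranteed bounds on the state, computed from past values of $y$, whose accuracy after a fixed time is limited only by the uncertainty on the rates.} If $I_h(0)=I_v(0)=0$, then $y\equiv0$ whatever $S_h(0)$ is, and this is impossible. All other trajectories are called {\em infected}.

\section{Model assumptions and properties}
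\label{seM}

We assume throughout that $\mu_h<\mu_v$, and write
\[
\nu:=\mu_h+\gamma,\qquad m:=\min\{\nu,\mu_v\}>\mu_h,\qquad \Delta:=|\nu-\mu_v|,\qquad \rho:=\mu_v/\mu_h.
\]
The rates and their bounds $\beta_{vh}^\pm,\beta_{hv}^\pm$ are measurable, and the bounds are known in real time. For $j\in\{vh,hv\}$ and all $t\ge0$,
\begin{equation}\label{bounds}
0<\underline\beta\le\beta_j^-(t)\le\beta_j(t)\le\beta_j^+(t)\le\overline\beta,\qquad \beta_j^+(t)\le\kappa_j\beta_j^-(t),
\end{equation}
with known constants $\kappa_j\in[1,\overline\beta/\underline\beta]$. The total uncertainty is $\kappa:=\kappa_{vh}\kappa_{hv}$, so $\kappa=1$ means that the rates are known. The initial state belongs to $\Omega$ and to a known box
\[
[S_{h0}^-,S_{h0}^+]\times[I_{h0}^-,I_{h0}^+]\times[I_{v0}^-,I_{v0}^+]\subset[0,1]^3,
\]
which may be the whole cube. Trajectories with these properties are called {\em admissible}. For convergence we also require that, for some constant $B$ and all $t\ge0$,
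\begin{equation}\label{threshold}
\beta_{vh}(t)\beta_{hv}(t)\ge B>\mu_h(\mu_h+\Delta).
\end{equation}

Fix any $t_0>0$. It will be the only design parameter. The notation $f\lesssim g$ means $f\le C\rho^ng$, where $C$ and $n$ depend only on $\gamma,\mu_v,\underline\beta,\overline\beta,t_0$.

The first result shows that the two infected populations are comparable, and limits the speed at which they can vanish.

\begin{lemma}[Properties of model \eqref{model}]\label{leModel}
Consider an infected admissible trajectory.

(i) On $[t_0,\infty)$ one has $1\lesssim S_h$, $1\lesssim1-I_v$ and $0<I_v\lesssim I_h\lesssim I_v$. Also, $I_v(t)\lesssim I_v(\tau)$ for $t,\tau\in[t_0,2t_0]$.

(ii) Assume \eqref{threshold}, and let $\vartheta\in(0,1]$, $\lambda\in(0,m]$ satisfy $\lambda(\lambda+\Delta)\le\vartheta B$. Then, for $\tau\ge t_0$ and $u\ge0$,
\begin{equation}\label{growth}
(1+u)e^{-mu}I_v(\tau)\lesssim\Gamma(u)\,I_v(\tau+u),\qquad \Gamma(u):=E(1+u)^2e^{-\lambda u},
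\end{equation}
where $E:=e^{2\lambda\vartheta/\mu_h}$. If $S_h\ge\vartheta$ on $[t_0,\infty)$, one may take $E=1$.
\end{lemma}

Lemma \ref{leModel} is proved in Appendix A.

\section{Observer: definition and monotonicity properties}
\label{seO}

For the measured signal $y$, let $S^s$ and $I^i$ be the solutions of \eqref{eqS} and \eqref{eqI} with initial values $s$ and $i$. Thus
\[
S^s(t)=S^0(t)+se^{-\mu_ht},\qquad I^i(t)=I^0(t)+ie^{-\nu t}.
\]
We also use the solution of
\begin{equation}\label{eqL}
\dot L=\mu_h(1-L)-\min\{y,\beta_{vh}^+L\},\qquad L(0)=S_{h0}^-.
\end{equation}

\begin{lemma}[Positive lower estimate of the susceptibles]\label{leL}
Along any admissible trajectory, $0\le L\le S_h$, and $1\lesssim L$ on $[t_0,\infty)$. If $s\in[0,1]$ and $S^s(t)\ge L(t)$, then $L\le S^s\le1$ on $[0,t]$.
\end{lemma}

\begin{proof}
Since $y\le\beta_{vh}^+S_h$, the function $S_h$ solves the same scalar equation as $L$, so $L\le S_h$. The inequality $\dot L\ge\mu_h-(\mu_h+\beta_{vh}^+)L$ gives the lower bounds. Finally, $S^s\le1$ because $y\ge0$, and $e^{\mu_ht}(S^s-L)$ is nonincreasing.
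\end{proof}

For $t\ge t_0$, put $w:=e^{\mu_vt}/L^2$, $p:=y/\beta_{vh}^+$ and $D^s:=\dot S^s-S^s\dot L/L$. Define the {\em residual} $G$ and its scale $N$ by
\begin{subequations}
\begin{align}
G(t;s,i)&:=\big[wS^sp\big]_{t_0}^t-\int_{t_0}^tw\Big(2D^sp+\beta_{hv}^-I^iS^s(S^s-p)\Big)d\tau,\label{defG}\\
N(t)&:=(wp)(t)+(wp)(t_0)+\int_{t_0}^t\Big(\frac{2\mu_h}L+2\beta_{vh}^++\beta_{hv}^-\Big)wp\,d\tau.
\end{align}
\end{subequations}
For $t\ge2t_0$, let $\Theta(t)$ be the compact set of pairs $(s,i)\in[S_{h0}^-,S_{h0}^+]\times[I_{h0}^-,I_{h0}^+]$ such that
\begin{equation}\label{tests}
S^s(t)\ge L(t),\qquad |G(\tau;s,i)|\le(\kappa-1)N(\tau)\quad\text{for }\tau=2t_0\text{ and }\tau=t.
\end{equation}

The best bound found so far is retained as follows. Let $\Phi(t,\tau,x)$ be the flow of a scalar affine differential equation. Given a number $x_0$ and a signal $z$, denote by $\Phi^\downarrow[x_0,z](t)$ the infimum, and by $\Phi^\uparrow[x_0,z](t)$ the supremum, of
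\[
\{\Phi(t,0,x_0)\}\cup\{\Phi(t,\tau,z(\tau)):\ 2t_0\le\tau\le t\}.
\]
Let $\Phi_S$ and $\Phi_I$ be the flows of \eqref{eqS} and \eqref{eqI}, and $\Phi_\pm$ those of $\dot x=\beta_{hv}^\pm I_h^\pm(1-x)-\mu_vx$. The observer is the following cascade, in which each line uses only earlier ones:
\begin{subequations}\label{obs}
\begin{align}
\hat S^+&:=\Phi_S^\downarrow\big[S_{h0}^+,\max\nolimits_\Theta S^s\big],&
\hat S^-&:=\Phi_S^\uparrow\big[S_{h0}^-,\min\nolimits_\Theta S^s\big],\label{obsa}\\
I_h^+&:=\Phi_I^\downarrow\big[I_{h0}^+,\max\nolimits_\Theta I^i\big],&
I_h^-&:=\Phi_I^\uparrow\big[I_{h0}^-,\min\nolimits_\Theta I^i\big],\label{obsb}\\
I_v^+&:=\Phi_+^\downarrow\Big[I_{v0}^+,\frac y{\beta_{vh}^-\hat S^-}\Big],&
I_v^-&:=\Phi_-^\uparrow\Big[I_{v0}^-,\frac y{\beta_{vh}^+\hat S^+}\Big],\label{obsc}\\
S_h^+&:=\Phi_S^\downarrow\Big[S_{h0}^+,\min\Big\{\hat S^+,\frac y{\beta_{vh}^-I_v^-}\Big\}\Big],&
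S_h^-&:=\Phi_S^\uparrow\Big[S_{h0}^-,\max\Big\{\hat S^-,\frac y{\beta_{vh}^+I_v^+}\Big\}\Big].\label{obsd}
\end{align}
\end{subequations}
In \eqref{obsd}, a quotient with zero denominator is omitted.

This observer stores a fixed number of real variables and never differentiates $y$. Indeed, $\dot S^s$ and $\dot L$ are given by their equations. The residual is quadratic in $s$ and affine in $i$, so it has six coefficients. These coefficients and $N$ are obtained by integration, and their values at $2t_0$ are stored. The extrema over $\Theta(t)$ are then those of a linear function on a planar set described by a fixed number of polynomial inequalities. Each operation $\Phi^\downarrow$ or $\Phi^\uparrow$ needs one running extremum, because $\Phi(t,\tau,x)=\Phi(t,0,\Phi(0,\tau,x))$.

\begin{theorem}[Ordering property of the estimates]\label{thOrder}
Along any admissible trajectory, observer \eqref{obs} is well defined and, for all $t\ge0$,
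\[
S_h^-\le S_h\le S_h^+\le1,\qquad I_h^-\le I_h\le I_h^+,\qquad I_v^-\le I_v\le I_v^+.
\]
Moreover, $L\le\hat S^-\le S_h\le\hat S^+\le1$ for $t\ge2t_0$.
\end{theorem}

The proof relies on the next lemma, established in Appendix B. Let $G^\circ$ be the expression \eqref{defG} with $p$ and $\beta_{hv}^-$ replaced by the true values $S_hI_v$ and $\beta_{hv}$.

\begin{lemma}[Decomposition of the residual]\label{leG}
Along any admissible trajectory and for $t\ge t_0$,
\begin{equation}\label{truepass}
|G(t;S_h(0),I_h(0))|\le(\kappa-1)N(t).
\end{equation}
If $s,i\in[0,1]$ and $S^s(t)\ge L(t)$, then
\begin{equation}\label{decomp}
G^\circ(t;s,i)=-A_1\,(s-S_h(0))-A_2\,(i-I_h(0)),
\end{equation}
where the coefficients, which depend on $(t,s,i)$, satisfy
\begin{equation}\label{coeffs}
A_1\ge\Big[e^{(\mu_v-\mu_h)\tau}\frac{I_v(\tau)}{L(\tau)}\Big]_{t_0}^t,\qquad 0\le A_2\lesssim(t-t_0)e^{(\mu_v-m)t}.
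\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thOrder}]
By Lemma \ref{leL} and \eqref{truepass}, every $\Theta(t)$ contains $(S_h(0),I_h(0))$. Scalar flows preserve order, which gives the claims on $\hat S^\pm$ and $I_h^\pm$. The latter have the form $I^{i^\pm(t)}(t)$ with $i^\pm$ monotone and valued in $[0,1]$, so the flows $\Phi_\pm$ are well defined. If $x$ follows $\Phi_\pm$, then
\[
\tfrac d{dt}(x-I_v)=-(\mu_v+\beta_{hv}^\pm I_h^\pm)(x-I_v)+(\beta_{hv}^\pm I_h^\pm-\beta_{hv}I_h)(1-I_v).
\]
Hence $\Phi_+$ preserves upper bounds of $I_v$, and $\Phi_-$ preserves lower bounds. Both preserve nonnegativity. Since $y=\beta_{vh}S_hI_v$, the quotients in \eqref{obsc} enclose $I_v$, and then those in \eqref{obsd} enclose $S_h$.
\end{proof}

\section{Observer: convergence properties}
\label{seC}

The two residual tests in \eqref{tests} have different roles. The early one bounds the error on $I_h(0)$ in terms of the error on $S_h(0)$. The late one gives a converse bound, with a coefficient that Lemma \ref{leModel} makes small. Together they lead to the main result, proved in Appendix C.

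\begin{theorem}[Fixed-time convergence of the estimates]\label{thMain}
Let $\varepsilon>0$ and $B>\mu_h(\mu_h+\Delta)$. There exist $T$ and $K$, depending only on $\varepsilon,B,\mu_h,\mu_v,\gamma,\underline\beta,\overline\beta,t_0$, such that along every infected admissible trajectory fulfilling \eqref{threshold}, and for all $t\ge T$,
\begin{subequations}\label{main}
\begin{align}
S_h^+(t)-S_h^-(t)&\le(1+\varepsilon)\Big(1-\frac1\kappa\Big)S_h^+(T)\,e^{-\mu_h(t-T)},\label{mainS}\\
I_h^+(t)-I_h^-(t)&\le\varepsilon(\kappa-1)I_h(T)\,e^{-\nu(t-T)},\label{mainI}\\
\frac{I_v^+(t)}{I_v^-(t)}&\le\min\Big\{\kappa_{hv}+\varepsilon(\kappa-1)e^{-\mu_h(t-T)},\ \kappa_{vh}+K(\kappa-1)e^{-\mu_h(t-T)}\Big\}.\label{mainV}
\end{align}
\end{subequations}
In particular, if $\kappa=1$, the estimates equal the true state for all $t\ge T$.

When $\mu_h\to0$ with the other constants fixed, one may take $T=O(\sqrt{\rho\log\rho})$. For trajectories with $S_h\ge\vartheta$ on $[t_0,\infty)$, where $\vartheta\in(0,1]$ is fixed, one may take $T=O(\log\rho)$.
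\end{theorem}

The observer does not use $\varepsilon$, $B$ or $T$. The time $T$ is independent of the initial box and of the initial number of infectives, and the disease is allowed to die out. By comparison, the errors on $I_h$ in \cite{AB} equal their initial values times $e^{-\nu t}$ for every choice of gains, so they do not vanish in finite time. Under persistent uncertainty, \eqref{mainS} and \eqref{mainI} still tend to zero. Also, \eqref{mainI} and \eqref{mainV} control {\em relative} errors, as $I_h(T)e^{-\nu(t-T)}\le I_h(t)$, so they remain informative between outbreaks.

\begin{remark}[On the transient]
Theorem \ref{thMain} says nothing about accuracy before $T$, or when its hypotheses fail. One may run an observer of \cite{AB} in parallel and intersect the intervals. The bounds of \cite[Theorem 2]{AB} are then kept, together with \eqref{main}.
\end{remark}

\section{Observer: optimality properties}
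\label{seL}

An {\em interval estimator} is any causal rule that computes, from $y$ and the known bounds, intervals containing the state of every admissible trajectory. The next result applies to all such rules. It is proved in Appendix D.

\begin{theorem}[Limits of interval estimation]\label{thLower}
Let the initial box be $[0,1]^3$.

(i) Let the bounds on the rates be constant, with $\beta_j^+=\kappa_j\beta_j^-$ and $\beta_{vh}^-\beta_{hv}^->\kappa\mu_h(\kappa\mu_h+\Delta)$. For any interval estimator and any $t>0$, the suprema over infected admissible trajectories satisfy
\[
\sup(S_h^+-S_h^-)(t)\ge\Big(1-\frac1\kappa\Big)e^{-\mu_ht},\qquad
\sup(I_h^+-I_h^-)(t)\ge\Big(1-\frac1\kappa\Big)e^{-\nu t},
\]
and $\sup I_v^+(t)/I_v^-(t)\ge\min\{\kappa_{vh},\kappa_{hv}\}$, the ratio being taken as infinite if $I_v^-(t)\le0$.

(ii) Let $a_0,b_0\in(\underline\beta,\overline\beta)$ satisfy $a_0b_0=\mu_h(\mu_h+\Delta)$. There are known rates, uniformly as close as desired to $a_0$ and $b_0$, for which two infected trajectories with different $S_h(0)$ have the same output on $[0,\infty)$.

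(iii) Fix $\gamma>\mu_v$, $\underline\beta<\overline\beta$ and $0<B<\overline\beta^{\,2}$. There is $c>0$ such that, for all small $\mu_h$, some known rates fulfilling \eqref{bounds} and \eqref{threshold} admit two infected trajectories with different $S_h(0)$ and the same output on $[0,c\sqrt\rho]$.
\end{theorem}

In the setting of (i), the right-hand side of \eqref{mainS} exceeds the best possible worst-case width by a factor at most $(1+\varepsilon)e^{\mu_hT}$, at every $t\ge T$. This factor tends to $1+\varepsilon$ as $\mu_h\to0$. In the same setting, \eqref{mainI} is optimal up to a factor independent of $t$ and $\kappa$, and the limit of the uniform bound \eqref{mainV} cannot be reduced.

By (ii), the threshold in \eqref{threshold} cannot be replaced by a smaller number. In that example, no estimator locates $S_h$ at an exponential rate larger than $\mu_h$. By (iii), when $\gamma>\mu_v$ the order of $T$ is optimal up to a factor $\sqrt{\log\rho}$.

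\section{Numerical values}
\label{seN}

The dengue example of \cite{AB} uses $\mu_h=3.4\times10^{-5}$, $\gamma=0.14$ and $\mu_v=0.025$, in day$^{-1}$. The rates have means $0.2102$ and $0.1$ day$^{-1}$, seasonal amplitude $40\%$ and uncertainty $\pm10\%$. Then, in day$^{-2}$,
\[
\mu_h(\mu_h+\Delta)\approx3.9\times10^{-6},\qquad \beta_{vh}^-(t)\beta_{hv}^-(t)\ge6.1\times10^{-3},
\]
so \eqref{threshold} holds by a factor larger than $1500$. For constant rates, the condition requires the basic reproduction ratio $\beta_{vh}\beta_{hv}/(\nu\mu_v)$ to exceed about $1.1\times10^{-3}$.

Here $\kappa_{vh}=\kappa_{hv}=11/9$ and $1-1/\kappa=40/121$. At time $T$, the width of the interval for $S_h$ is therefore at most $(1+\varepsilon)\,40/121$ of its upper end, and it then decreases to zero. These figures only evaluate the formulas above. No simulation is reported, and the constants in $T$ have not been optimized and may be large.

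\section{Conclusion}
\label{seF}

Above a sharp threshold on the product of the transmission rates, and under the bounds of Section \ref{seM}, every infected trajectory of the SIR-SI model can be estimated in fixed time from the host incidence. The estimates are exact for known rates. For uncertain rates, their errors have been compared with lower bounds that hold for all estimators. As in \cite[Theorem 2]{AB}, the measurement is assumed free of noise. Noisy incidence, and the logarithmic gap in the convergence time, are left open.

\section*{Appendix}

Throughout the Appendix we write $S,I,V,\mu$ for $S_h,I_h,I_v,\mu_h$, and $a,b,\kappa_a,\kappa_b$ for $\beta_{vh},\beta_{hv},\kappa_{vh},\kappa_{hv}$. Bounds and estimates are abbreviated in the same way. We set $P:=SV=y/a$, $\eta:=\kappa-1\lesssim1$ and $x_+:=\max\{x,0\}$. Differential relations hold almost everywhere.

\subsection*{A. Proof of Lemma \ref{leModel}}

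(i) Let $c:=\overline\beta+\gamma+\mu_v$. From $\dot S\ge\mu-cS$ and $\frac d{dt}(1-V)\ge\mu_v-c(1-V)$ we get $1\lesssim S$ and $1\lesssim1-V$ on $[t_0/2,\infty)$. The sum $Z:=I+V$ satisfies $|\dot Z|\le cZ$. It is thus positive, and its values at times at most $t_0$ apart are comparable. Moreover,
\[
\dot I\ge aSZ-cI,\qquad \dot V\ge b(1-V)Z-cV.
\]
Integration over $[t-t_0/2,t]$ gives $Z(t)\lesssim I(t)$ and $Z(t)\lesssim V(t)$ for $t\ge t_0$. This proves (i).

(ii) We use a weighted geometric mean of $I$ and $V$. Related lower bounds on growth are known for linear cooperative systems \cite{Mi}. Here a correction is needed for the depletion of susceptibles. Put
\[
r:=\frac yI,\quad q:=\frac{bI(1-V)}V,\quad r_0:=\lambda+\nu-m,\quad q_0:=\lambda+\mu_v-m,\quad \alpha:=\frac{q_0}{r_0+q_0}.
\]
Then $rq=abS(1-V)$ and $r_0q_0=\lambda(\lambda+\Delta)\le\vartheta B$, whence
\[
\frac r{r_0}+\frac q{q_0}\ge2\sqrt{\frac S\vartheta(1-V)}\ge2-2\Big(1-\frac S\vartheta\Big)_+-2V.
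\]
As $r_0q_0/(r_0+q_0)\le\min\{r_0,q_0\}=\lambda$, it follows that
\[
\frac d{dt}\log(I^\alpha V^{1-\alpha})=\lambda-m+\frac{r_0q_0}{r_0+q_0}\Big(\frac r{r_0}+\frac q{q_0}-2\Big)\ge\lambda-m-2\lambda\Big(1-\frac S\vartheta\Big)_+-2\lambda V.
\]
On the other hand, $\frac d{dt}(\vartheta-S)_+\le-\mu(1-S/\vartheta)_++\overline\beta V$, since $\vartheta\le1$. Therefore
\[
W:=I^{-\alpha}V^{\alpha-1}\exp\Big(\frac{2\lambda}\mu(\vartheta-S)_+\Big)
\quad\text{satisfies}\quad
\dot W\le(m-\lambda)W+2\lambda\Big(1+\frac{\overline\beta}\mu\Big)VW.
\]
By (i), $1\lesssim VW\lesssim E$ on $[t_0,\infty)$, and this holds with $E=1$ if $S\ge\vartheta$. Hence $\dot W-(m-\lambda)W\lesssim E$, and Gronwall's lemma gives
\[
\frac1{V(\tau+u)}\lesssim Ee^{(m-\lambda)u}\Big(\frac1{V(\tau)}+u\Big)\le\frac{E(1+u)e^{(m-\lambda)u}}{V(\tau)}.
\]
This is \eqref{growth}.\hfill$\blacksquare$

\subsection*{B. Proof of Lemma \ref{leG}}

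Let $s,i\in[0,1]$ with $S^s(t)\ge L(t)$, so that $L\le S^s\le1$ on $[0,t]$. The function $P$ is absolutely continuous, with $\dot P=\dot SV+bI(S-P)-\mu_vP$. Writing the bracket in $G^\circ$ as the integral of its derivative yields
\[
G^\circ=\int_{t_0}^tw\Big(V(S^s\dot S-\dot S^sS)+bS^s\big(I(S-P)-I^i(S^s-P)\big)\Big)d\tau.
\]
Now $S^s\dot S-\dot S^sS=(\mu-y)(S^s-S)$, and
\[
I(S-P)-I^i(S^s-P)=-(S^s-S)\big(I(1-V)+I^iV\big)-(I^i-I)S^s(1-V).
\]
This gives \eqref{decomp}, with
\[
A_1=\int_{t_0}^twe^{-\mu\tau}\Big(bS^s\big(I(1-V)+I^iV\big)-(\mu-y)V\Big)d\tau,\qquad
A_2=\int_{t_0}^twe^{-\nu\tau}b(S^s)^2(1-V)\,d\tau.
\]
The bound on $A_2$ follows from $1\lesssim L$. Since $S^s\ge L$ and $I^i\ge0$, the integrand of $A_1$ is at least
\[
we^{-\mu\tau}\Big(bLI(1-V)-\big(\mu-\min\{y,a^+L\}\big)V\Big)=\frac d{d\tau}\Big(e^{(\mu_v-\mu)\tau}\frac VL\Big),
\]
and \eqref{coeffs} is proved.

We next compare $G$ with $G^\circ$. By subtraction,
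\begin{equation}\label{diffG}
G-G^\circ=\big[wS^s(p-P)\big]_{t_0}^t-\int_{t_0}^tw(2D^s-b^-I^iS^s)(p-P)\,d\tau+\int_{t_0}^tw(b-b^-)I^iS^s(S^s-P)\,d\tau.
\end{equation}
From \eqref{bounds} and $D^s=\mu(1-S^s/L)-y+S^s\min\{y/L,a^+\}$ we have
\begin{equation}\label{small}
|D^s|\le\frac\mu L+a^+,\qquad 0\le P-p\le(\kappa_a-1)p,\qquad 0\le b-b^-\le(\kappa_b-1)b.
\end{equation}
Take $(s,i)=(S(0),I(0))$, for which $G^\circ=0$. The first two terms of \eqref{diffG} have total modulus at most $(\kappa_a-1)N$. The third is nonnegative and at most
\[
(\kappa_b-1)\int_{t_0}^twbIS(S-P)\,d\tau=(\kappa_b-1)\Big(\big[wSP\big]_{t_0}^t-2\int_{t_0}^twD^sP\,d\tau\Big)\le(\kappa_b-1)\kappa_aN.
\]
The two bounds add up to $(\kappa-1)N$, which is \eqref{truepass}.\hfill$\blacksquare$

\subsection*{C. Proof of Theorem \ref{thMain}}

Choose $\lambda,\vartheta$ as in Lemma \ref{leModel}(ii), with $\lambda>\mu$. By \eqref{threshold}, this is possible with $\vartheta=1$. Then $e^{\mu u}\Gamma(u)\to0$, so for any $K_*\ge1$ there is $u_*\ge t_0$ such that
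\begin{equation}\label{ustar}
K_*e^{\mu u}\Gamma(u)\le\min\{\varepsilon,1/2\}\qquad\text{for all }u\ge u_*.
\end{equation}
We take $K_*\lesssim1$ larger than the implied constants in \eqref{late}, \eqref{finalI} and \eqref{finalV} below, none of which depends on $K_*$ or $u_*$. Set $T_1:=t_0+u_*$ and $T:=T_1+u_*$.

By Lemma \ref{leModel}(i), $e^{\mu_vt}V\lesssim e^{\mu_vt}bI(1-V)=\frac d{dt}(e^{\mu_vt}V)$ on $[t_0,\infty)$. As $p\le V$ and $1\lesssim L$, we obtain
\begin{equation}\label{Nbound}
\int_{t_0}^te^{\mu_v\tau}V\,d\tau\lesssim e^{\mu_vt}V(t),\qquad N(t)\lesssim e^{\mu_vt}V(t).
\end{equation}
In the first two steps, $t=t_0+u\ge2t_0$ and $(s,i)\in\Theta(t)$. We write $d_S:=s-S(0)$ and $d_I:=i-I(0)$.

\medskip\noindent{\em Step 1: the early test.} We claim that
\begin{equation}\label{early}
|d_I|\lesssim V(t_0)(|d_S|+\eta).
\end{equation}
Both $(s,i)$ and $(S(0),I(0))$ pass the test at $2t_0$. By \eqref{Nbound} and Lemma \ref{leModel}(i), their residuals at that time differ by $\lesssim\eta V(t_0)$. We move from the true pair to $(s,i)$ one coordinate at a time.

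With the second argument fixed at $j\in\{i,I(0)\}$, changing the first adds to $G(2t_0;\cdot,\cdot)$ the quantity
\[
d_S\Big(\big[we^{-\mu\tau}p\big]_{t_0}^{2t_0}+\int_{t_0}^{2t_0}we^{-\mu\tau}\Big(2\big(\mu+\dot L/L\big)p-b^-I^j(S^s+S-p)\Big)d\tau\Big).
\]
Its modulus is $\lesssim|d_S|\big(V(t_0)+\max_{[t_0,2t_0]}I^j\big)$. With the first argument fixed at $\sigma\in\{s,S(0)\}$, changing the second adds
\begin{equation}\label{changei}
-d_I\int_{t_0}^{2t_0}we^{-\nu\tau}b^-S^\sigma(S^\sigma-p)\,d\tau.
\end{equation}

Suppose first that $p\le L/2$ on $[t_0,2t_0]$, and take $j=I(0)$, $\sigma=s$. On this interval, $I^j=I\lesssim V(t_0)$ and $S^\sigma-p\ge L/2$. Otherwise $V\ge p>L/2$ somewhere on $[t_0,2t_0]$, so $1\lesssim V(t_0)$. In that case take $\sigma=S(0)$, $j=i$. Then $I^j\le2\lesssim V(t_0)$ and $S^\sigma-p\ge S(1-V)$. In both cases the change due to $d_S$ is $\lesssim|d_S|V(t_0)$, and the integral in \eqref{changei} is $\gtrsim1$. This proves \eqref{early}.

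In particular $|d_I|\lesssim I(t_0)$. Since $I(\tau)\ge I(t_0)e^{-\nu(\tau-t_0)}$, we deduce that $I^i\lesssim I\lesssim V$ on $[t_0,\infty)$.

\medskip\noindent{\em Step 2: the late test.} Insert the last bound, \eqref{small} and \eqref{Nbound} in \eqref{diffG}. This gives $|G-G^\circ|\lesssim\eta e^{\mu_vt}V(t)$ at $(t;s,i)$. By the test at time $t$, the same bound holds for $|G^\circ|$. Using \eqref{decomp}, \eqref{coeffs}, \eqref{early} and $L\le1$, we find
\[
|d_S|e^{(\mu_v-\mu)t}V(t)\lesssim\eta e^{\mu_vt}V(t)+(|d_S|+\eta)(1+u)e^{(\mu_v-m)t}V(t_0).
\]
Division by $e^{(\mu_v-\mu)t}V(t)$ and \eqref{growth} yield
\begin{equation}\label{late}
|d_S|\lesssim\eta e^{\mu u}+(|d_S|+\eta)e^{\mu u}\Gamma(u).
\end{equation}

\medskip\noindent{\em Step 3: the host estimates.} Take $t=T_1$. By \eqref{ustar}, the term in $|d_S|$ on the right of \eqref{late} can be absorbed into the left. Thus every pair in $\Theta(T_1)$ satisfies
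\[
|d_S|\lesssim\eta e^{\mu u_*},\qquad |d_I|\lesssim\eta e^{\mu u_*}V(t_0).
\]
Also, $e^{\mu u_*}e^{-\nu T_1}V(t_0)\lesssim e^{\mu u_*}\Gamma(u_*)V(T_1)\le V(T_1)$. By \eqref{obsa} and \eqref{obsb}, for all $t\ge T_1$,
\begin{equation}\label{widths}
\hat S^+-\hat S^-\lesssim\eta e^{-\mu(t-T_1)},\qquad I^+-I^-\lesssim\eta V(T_1)e^{-\nu(t-T_1)}.
\end{equation}
Applying \eqref{growth} between $T_1$ and $T$, together with $V(T)\lesssim I(T)$, gives for $t\ge T$
\begin{equation}\label{finalI}
I^+-I^-\lesssim\eta\,\Gamma(u_*)I(T)e^{-\nu(t-T)}.
\end{equation}
This proves \eqref{mainI}. Next, \eqref{obsc} gives $V^+/V^-\le\kappa_a\hat S^+/\hat S^-$. As $\hat S^-\ge L$, the second bound in \eqref{mainV} follows from \eqref{widths}.

\medskip\noindent{\em Step 4: the constants $\kappa_b$ and $\kappa$.} For $t=T_1+u\ge T_1$, let $v^\pm\in[0,1]$ solve
\[
\dot v^\pm=b^\pm I(1-v^\pm)-\mu_vv^\pm,\qquad v^\pm(T_1)=V(T_1).
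\]
Since $\kappa_bb^-(1-v^-)\ge b^+(1-\kappa_bv^-)$, the function $\kappa_bv^-$ is a supersolution of the equation for $v^+$. Hence $v^+\le\kappa_bv^-$.

Let $x^\pm$ follow $\Phi_\pm$ from the value $y/(a^\mp\hat S^\mp)$ at $T_1$, so that $x^-\le V^-\le V^+\le x^+$. By \eqref{bounds} and \eqref{widths}, $|x^\pm(T_1)-V(T_1)|\lesssim\eta V(T_1)$. Moreover,
\[
\tfrac d{dt}(x^\pm-v^\pm)=-(\mu_v+b^\pm I^\pm)(x^\pm-v^\pm)+b^\pm(I^\pm-I)(1-v^\pm).
\]
From \eqref{widths} and \eqref{growth} we get
\[
|x^\pm-v^\pm|(t)\lesssim\eta(1+u)e^{-mu}V(T_1)\lesssim\eta\,\Gamma(u)V(t).
\]
Thus $V^+-\kappa_bV^-\lesssim\eta\Gamma(u)V$. Furthermore, $V^-\ge y/a^+\ge SV/\kappa_a\gtrsim V$, and \eqref{obsd} gives $S^+/S^-\le\kappa_aV^+/V^-$. Consequently,
\begin{equation}\label{finalV}
\frac{V^+}{V^-}-\kappa_b\lesssim\eta\,\Gamma(u),\qquad \frac{S^+}{S^-}-\kappa\lesssim\eta\,\Gamma(u).
\end{equation}
With \eqref{ustar}, the first inequality completes the proof of \eqref{mainV}. The second gives
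\[
1-\frac{S^-(T)}{S^+(T)}\le1-\frac1{\kappa+\varepsilon\eta}\le(1+\varepsilon)\Big(1-\frac1\kappa\Big).
\]
By \eqref{obsd}, $e^{\mu t}(S^+-S^-)$ is nonincreasing, and \eqref{mainS} follows.

\medskip\noindent{\em Step 5: the size of $T$.} Let $\mu\to0$, and note that $\log K_*=O(\log\rho)$. Take
\[
\lambda=\mu_v\sqrt{\log\rho/\rho},\qquad \vartheta=\lambda(\lambda+\Delta)/B.
\]
For small $\mu$ one has $2\mu\le\lambda\le m$ and $\vartheta\le1$. Also $\log E=2\lambda^2(\lambda+\Delta)/(B\mu)=O(\log\rho)$. Since $(1+u)^2e^{-\lambda u/4}=O(\lambda^{-2})$ uniformly in $u$, the left side of \eqref{ustar} is at most $\rho^{O(1)}e^{-\lambda u/4}$. So $u_*=O(\lambda^{-1}\log\rho)=O(\sqrt{\rho\log\rho})$ suffices.

If $S\ge\vartheta$ with $\vartheta$ fixed, choose a fixed $\lambda\in(0,\min\{\gamma,\mu_v\}]$ with $\lambda(\lambda+\gamma+\mu_v)\le\vartheta B$. Then $E=1$, and $u_*=O(\log\rho)$ suffices.\hfill$\blacksquare$

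\subsection*{D. Proof of Theorem \ref{thLower}}

In each case we construct two trajectories with the same output, the second marked by tildes. An interval estimator must enclose both. Rates defined on a bounded interval are extended by admissible constants.

\medskip\noindent{\em (i) Susceptible hosts.} We may assume $\kappa>1$. Take $a=a^+$, $b=b^+$, $S(0)=1/\kappa$ and $I(0)=z_0V(0)$, where $z_0:=\kappa\mu/b$. Fix $s\in(1/\kappa,1)$. By choosing $V(0)>0$ small, we make $I,V,y$ as small as needed on $[0,t]$. In particular $s+I(0)\le1$ and $y\le\mu(1-1/\kappa)$, so $S\ge1/\kappa$. The ratio $z:=I/V$ satisfies
\[
\dot z=aS-(\nu-\mu_v)z-b(1-V)z^2.
\]
At $z=z_0$, the right side is at least $\big(a^-b^--\kappa\mu(\kappa\mu+\Delta)\big)/b>0$. Hence $z\ge z_0$, and $\mu V\le bIS$.

Put $\tilde S:=S^s$, $\tilde I:=I$, $R:=\tilde S/S$ and $x:=\log\kappa_b/\log\kappa$. Since $\dot R/R=-(\mu-y)(1-1/R)/S$, one has $1<R\le\kappa s$. Equations \eqref{model} hold, with the same $y$, for
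\[
\tilde V:=VR^{-x},\qquad \tilde a:=aR^{x-1},\qquad
\tilde b:=\frac b{R^x-V}\Big(1-V+x\Big(1-\frac1R\Big)\frac{(\mu-y)V}{bIS}\Big).
\]
As $R^{1-x}\le\kappa_a$, we have $\tilde a\in[a^-,a^+]$. The inequality $x(1-1/R)\le R^x-1$ gives $\tilde b\le b$. If $x=0$, then $\tilde b=b$. If $x>0$, then $\tilde b\ge b^-(1-V)s^{-x}\ge b^-$ for small $V$. Both trajectories are therefore admissible, and $\tilde S-S=(s-1/\kappa)e^{-\mu t}$. Now let $s\to1$.

\medskip\noindent{\em Infective hosts.} Take $a=a^+$, $b=b^+$, $S(0)=0$, $I(0)=1/\kappa$ and $V(0)>0$. Put $\tilde S:=S$, $\tilde I:=I^1$ and $\tilde b:=\max\{bI/\tilde I,b^-\}$. Since $I\le\tilde I\le\kappa I$, we have $\tilde b\in[b^-,b^+]$ and $bI\le\tilde b\tilde I\le\kappa_abI$. Let $\tilde V$ solve \eqref{eqV} with $\tilde b,\tilde I$ and $\tilde V(0)=V(0)$. Scalar comparison gives $V\le\tilde V\le\kappa_aV$. Hence $\tilde a:=aV/\tilde V$ is admissible and yields the same output, while $\tilde I-I=(1-1/\kappa)e^{-\nu t}$.

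\medskip\noindent{\em Infective vectors.} We may assume $\min\{\kappa_a,\kappa_b\}>1$. Let $1<k<\min\{\kappa_a,\kappa_b\}$, $a=a^-$ and $b=b^+$. Keep $S$ and $I$, and put $\tilde V:=V/k$, $\tilde a:=ka$, $\tilde b:=b(1-V)/(k-V)$. This solves \eqref{model} with the same output, and is admissible on $[0,t]$ when the initial infection is small. Now let $k\to\min\{\kappa_a,\kappa_b\}$.

\medskip\noindent{\em A construction with common rates.} Given $y>0$, let $S,\tilde S$ be positive solutions of \eqref{eqS}, and $I,\tilde I$ positive solutions of \eqref{eqI}. Suppose that $\tilde I=I\big(1+\chi(\tilde S-S)\big)$ for a constant $\chi$. Let $V\in(0,1)$ solve
\begin{equation}\label{construct}
\dot V=(q-\mu_v)V,\qquad q:=\frac{\mu-y}{S\tilde S}\Big(\chi+\frac{\tilde I}{IS(1-V)}\Big)^{-1},
\end{equation}
and put $a:=y/(SV)$, $b:=qV/(I(1-V))$ and $\tilde V:=SV/\tilde S$. Then $(S,I,V)$ solves \eqref{model}. So does $(\tilde S,\tilde I,\tilde V)$, with the same rates and output, because
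\[
\frac{\dot{\tilde V}}{\tilde V}+\mu_v=q+\frac{(\mu-y)(\tilde S-S)}{S\tilde S}
=q\,\frac{\tilde I}I\Big(1+\frac{\tilde S-S}{S(1-V)}\Big)=\frac{b\tilde I(1-\tilde V)}{\tilde V}.
\]

\medskip\noindent{\em (ii)} Put $g:=m-\mu>0$, $r_0:=\nu-g$, $q_0:=\mu_v-g$ and $\chi:=\mu/q_0-1\in(-1,0]$. Then $r_0q_0=a_0b_0$. For small $\delta>0$ take
\[
I=\delta e^{-gt},\quad y=r_0I,\quad S(0)=1-2\delta,\quad \tilde S(0)=1-\delta,\quad V(0)=\delta r_0/a_0.
\]
Here $\tilde I=I+\chi\delta^2e^{-mt}$ solves \eqref{eqI}, because either $m=\nu$ or $\chi=0$. Let $c_1:=\min\{\mu,g\}/2$. The functions $y$, $1-S$, $1-\tilde S$ and $\tilde I/I-1$ are all $O(\delta e^{-c_1t})$. As long as $V\le2V(0)e^{-gt}$, we therefore have $q=q_0+O(\delta e^{-c_1t})$, and \eqref{construct} gives $V=V(0)e^{-gt}(1+O(\delta))$. By continuation, this holds on $[0,\infty)$ when $\delta$ is small. Thus $a=a_0+O(\delta)$ and $b=b_0+O(\delta)$ uniformly in time. Both initial states lie in $\Omega$, and $\tilde S-S=\delta e^{-\mu t}$.

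\medskip\noindent{\em (iii)} Now $\Delta=\nu-\mu_v\ge\gamma-\mu_v>0$. Fix $a_0\in(\underline\beta,\overline\beta)$ with $a_0^2>B$, and let $\sigma:=\sqrt{\mu\Delta/2}\,/a_0$. Take $\chi=0$ and
\[
S(0)=\sigma,\quad \tilde S(0)=2\sigma,\quad V(0)=\rho^{-2},\quad y=a_0\sigma V(0)e^{-\mu_vt},\quad I=\tilde I=y/\Delta.
\]
For small $\mu$ both initial states lie in $\Omega$, and $y=o(\mu)$, so $|\dot S|,|\dot{\tilde S}|\le\mu$. Fix a small $\delta>0$. On $[0,\delta\sigma/\mu]$ one has $S=\sigma(1+O(\delta))$, $\tilde S=2\sigma(1+O(\delta))$ and
\[
0<q=\frac{(\mu-y)(1-V)}{\tilde S}\le\frac\mu\sigma.
\]
Hence $V=V(0)e^{-\mu_vt}(1+O(\delta))$, and
\[
a=a_0\big(1+O(\delta)\big),\qquad b=\frac{(\mu-y)\Delta}{aS\tilde S}=a_0\big(1+O(\delta)+o(1)\big).
\]
For $\delta$ small enough and all small $\mu$, these rates fulfill \eqref{bounds} and \eqref{threshold}. Finally, $\delta\sigma/\mu\ge c\sqrt\rho$ with $c>0$ independent of $\mu$.\hfill$\blacksquare$

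\end{document}
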